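# A Scalar Proof of the Convergence Rate of the Functional Additive Precision Operator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the main asymptotic theorem of Li and Solea (2018), the convergence rate of the estimated functional additive precision operator. Earlier proofs introduce an intermediate correlation operator and compare the inverse square roots of two noncommuting operators. We do neither. One inequality between real numbers is applied to each eigenfunction of the covariance operator, and the results are summed. The same inequality gives consistency. The argument covers completely and incompletely observed functions, and it allows a wider range of regularization constants than the original theorem. We also show that the moment condition printed for completely observed functions is too weak, and we prove the theorem under a corrected condition that every bounded kernel satisfies.

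**KEYWORDS:** Additive precision operator; Convergence rate; Correlation operator; Functional graphical model; Tychonoff regularization

## 1. Introduction

Brain imaging and other recording technologies produce several curves for each subject, and functional graphical models describe the dependence among these curves by a network. Qiao, Guo, and James (2019) studied such models for Gaussian functions. Li and Solea (2018), henceforth LS, dispensed with normality by using the additive conditional independence of Li, Chun, and Zhao (2014). Their network is read from the nonzero blocks of the functional additive precision operator $\Theta$, which is the inverse of a matrix $C$ of correlation operators.

The main theorem of LS concerns an estimator $\hat\Theta$ with regularization constant $\epsilon_n$. Write $a_n\prec b_n$ for $a_n/b_n\to0$. Suppose the covariance operators are estimated at rate $\delta_n$ and the correlation operators have smoothness index $\beta$. Theorem 6 of LS states that

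$$
\|\hat\Theta-\Theta\|=O_P\big(\delta_n^2\epsilon_n^{-5/2}+\delta_n\epsilon_n^{-1}+\epsilon_n^{\min\{1,\beta\}}\big)\qquad\text{if }\ \delta_n^{4/5}\prec\epsilon_n\prec1. \tag{1}
$$

Their Theorem 4 is the case of completely observed functions, with $\delta_n=n^{-1/2}$.

The proof in LS follows a plan of Fukumizu, Bach, and Gretton (2007). A regularized population operator is placed between $C$ and its estimator, and the two resulting differences are bounded separately. The random difference involves $(\hat A+\epsilon I)^{-1/2}-(A+\epsilon I)^{-1/2}$, where the covariance operator $A$ does not commute with its estimator $\hat A$. LS treat it by an identity in the $3/2$ powers of these operators.

The closest later work is Waghmare and Panaretos (2025, Secs. 6.1 and 10.2), who sharpened the analysis for an estimator of the same form. They obtained a simpler rate and showed that the change of regime at $\beta=1/2$ in LS comes from the method of proof. Waghmare, Masak, and Panaretos (2023, Sec. 9.8) adapted that argument to the Hilbert–Schmidt norm, and Lin et al. (2026) extended the theory of LS to distribution-valued data. These analyses all retain the intermediate operator.

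In this article we work with one eigenfunction of $A$ at a time. There $A$ acts as a number, so the square root can be removed by the inequality $|\sqrt y-1|\le|y-1|$. Testing on eigenfunctions is an old device. It is the familiar way to see that Lipschitz functions of self-adjoint operators are Lipschitz in the Hilbert–Schmidt norm; see Kittaneh (1985) for that inequality and Rosasco, Belkin, and De Vito (2010) for its use in kernel methods. Our observation is that the device bounds the sampling error and the regularization bias together, and that the smoothness assumption of LS contains exactly the weight needed to sum the bounds. We obtain (1) without its first term whenever $\delta_n\prec\epsilon_n\prec1$. The improved rate should be credited to Waghmare and Panaretos; the contribution here is the proof.

One qualification is necessary. We prove Theorem 6 of LS under its own hypotheses, but their Theorem 4 is false under its printed moment condition (Proposition 1). We prove it whenever the covariance operators do converge at the rate $n^{-1/2}$ on which it relies, and we verify that rate under a corrected moment condition.

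Section 2 defines the operators and their estimators. Section 3 presents the basic inequality and consistency, and Section 4 presents the rate and its consequences. Section 5 compares the argument with earlier ones. All proofs are in the Supplementary Materials that follow Section 5, and none uses a lemma of LS.

## 2. The Precision Operator and Its Estimator

Throughout, $\|\cdot\|$ is the Hilbert space norm for functions and the operator norm for operators. The Hilbert–Schmidt norm is given by $\|B\|_{\mathrm{HS}}^2=\sum_k\|Bu_k\|^2$ for any orthonormal basis $\{u_k\}$, and it dominates $\|B\|$. We write $f\otimes g$ for the operator $h\mapsto\langle g,h\rangle f$. Our assumptions are numbered as in LS.

### 2.1. Population Level

Let $p$ be fixed, and let $X=(X^1,\ldots,X^p)$, where $X^i$ is a random element of a separable Hilbert space $\mathcal H_i$. Let $\kappa_i$ be a measurable positive definite kernel on $\mathcal H_i$ with reproducing kernel Hilbert space $\mathfrak M_i$.

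**Assumption 1.** For each $i$, $E\kappa_i(X^i,X^i)<\infty$.

The covariance operator $\Sigma_{ij}:\mathfrak M_j\to\mathfrak M_i$ is then defined by $\langle\phi,\Sigma_{ij}\psi\rangle=\mathrm{cov}[\phi(X^i),\psi(X^j)]$.

**Assumption 2.** Each $\Sigma_{ii}$ is injective.

For any finite orthonormal family $\{u_k\}$ in $\mathfrak M_i$, the reproducing property and Bessel's inequality give

$$
\sum_k\langle u_k,\Sigma_{ii}u_k\rangle\le E\sum_k u_k(X^i)^2\le E\kappa_i(X^i,X^i).
$$

Thus $\Sigma_{ii}$ has finite trace, and $\mathfrak M_i$ has a finite or countable orthonormal basis $\{u_{ik}\}$ with

$$
\Sigma_{ii}u_{ik}=\lambda_{ik}u_{ik},\qquad\lambda_{ik}>0,\qquad\sum_k\lambda_{ik}=\operatorname{tr}\Sigma_{ii}<\infty. \tag{2}
$$

By Baker (1973), there is a unique bounded operator $C_{ij}$ such that $\Sigma_{ij}=\Sigma_{ii}^{1/2}C_{ij}\Sigma_{jj}^{1/2}$. In particular, $C_{ii}=I$. Let $C=\{C_{ij}\}$ act on the orthogonal sum $\mathfrak M_1\oplus\cdots\oplus\mathfrak M_p$.

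**Assumption 3.** The operators $C_{ij}$, $i\ne j$, are compact.

As in Definition 5 of LS, the precision operator $\Theta=C^{-1}$ is defined when $C$ is invertible, and every statement about $\Theta$ presupposes this. Since $C-I$ is compact, the Fredholm alternative shows that $\Theta$ exists and is bounded as soon as $C$ is injective.

### 2.2. Sample Level

Let $\hat\Sigma_{ij}$ be bounded random operators, with each $\hat\Sigma_{ii}$ self-adjoint and positive semidefinite, such that

$$
\max_{i,j}\|\hat\Sigma_{ij}-\Sigma_{ij}\|=O_P(\delta_n). \tag{3}
$$

They may be sample covariance operators computed from the functions themselves or from estimates of the functions. For $\epsilon_n>0$, put

$$
R_i=(\hat\Sigma_{ii}+\epsilon_nI)^{-1/2},\qquad\hat C_{ij}=R_i\hat\Sigma_{ij}R_j\quad(i\ne j),\qquad\hat C_{ii}=I.
$$

The estimator of LS is $\hat\Theta=\hat C^{-1}$, where $\hat C=\{\hat C_{ij}\}$. Our proofs show that this inverse exists with probability tending to one.

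Let $W_i=R_i\Sigma_{ii}^{1/2}$ and $\eta_n=\epsilon_n^{-1}\max_{i,j}\|\hat\Sigma_{ij}-\Sigma_{ij}\|$, so that $\eta_n=O_P(\delta_n/\epsilon_n)$. Since $R_i\Sigma_{ij}R_j=W_iC_{ij}W_j^*$ and $\|R_i\|\le\epsilon_n^{-1/2}$,

$$
\|\hat C_{ij}-C_{ij}\|\le\eta_n+\|W_iC_{ij}W_j^*-C_{ij}\|,\qquad i\ne j. \tag{4}
$$

The task is therefore to show that $W_i$ acts nearly as the identity.

## 3. Consistency

The first lemma does this for a single eigenfunction. Both theorems rest on it.

**Lemma 1.** Let $A$ and $\hat A$ be bounded, self-adjoint, positive semidefinite operators on a Hilbert space, let $\epsilon>0$, and let $W=(\hat A+\epsilon I)^{-1/2}A^{1/2}$. If $Au=\lambda u$ and $\|u\|=1$, then

$$
\|Wu-u\|\le\frac{\|\hat A-A\|}{\epsilon}+\frac{\epsilon}{\lambda+\epsilon}.
$$

The second lemma is the standard passage from an operator to its inverse.

**Lemma 2.** Let $s=\sum_{i\ne j}\|\hat C_{ij}-C_{ij}\|$. If $s\|\Theta\|\le1/2$, then $\hat C$ is invertible and $\|\hat\Theta-\Theta\|\le2\|\Theta\|^2s$.

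Consistency follows because a compact operator is determined, up to a small error, by finitely many basis functions.

**Theorem 1.** If Assumptions 1–3 and (3) hold and $\delta_n\prec\epsilon_n\prec1$, then $\|\hat\Theta-\Theta\|\xrightarrow{P}0$.

This is Theorem 3 of LS, with the condition on $\epsilon_n$ made explicit.

## 4. Convergence Rate and Choice of Regularization

### 4.1. Convergence Rate

A rate requires the correlation operators to be concentrated on the leading eigenfunctions.

**Assumption 4.** For some $\beta>0$ and bounded operators $D_{ij}$,

$$
C_{ij}=\Sigma_{ii}^{1/2+\beta}D_{ij}\Sigma_{jj}^{1/2+\beta},\qquad i\ne j.
$$

This assumption multiplies the bound of Lemma 1 by $\lambda^{1/2+\beta}$. The factor $\lambda^\beta$ turns the last term of that bound into a power of $\epsilon$. The factor $\lambda^{1/2}$ is square summable by (2). These two remarks give the main theorem.

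**Theorem 2.** If Assumptions 1–4 and (3) hold and $\delta_n\prec\epsilon_n\prec1$, then

$$
\|\hat\Theta-\Theta\|=O_P(r_n),\qquad r_n=\delta_n\epsilon_n^{-1}+\epsilon_n^{\min\{1,\beta\}}.
$$

The condition $\delta_n^{4/5}\prec\epsilon_n\prec1$ implies $\delta_n\prec\epsilon_n$, and $r_n$ is no larger than the rate in (1). Hence Theorem 2 contains Theorem 6 of LS.

### 4.2. Choice of Regularization

Define the edge set and its estimator by

$$
\mathrm E=\{(i,j):i\ne j,\ \Theta_{ij}\ne0\},\qquad\hat{\mathrm E}=\{(i,j):i\ne j,\ \|\hat\Theta_{ij}\|>\rho_n\}.
$$

**Corollary 1.** Under the conditions of Theorem 2, $P(\hat{\mathrm E}=\mathrm E)\to1$ whenever $r_n\prec\rho_n\prec1$. If $\delta_n=n^{-\alpha}$ and $\beta\le1$, the choice $\epsilon_n=n^{-\alpha/(1+\beta)}$ gives $\|\hat\Theta-\Theta\|=O_P(n^{-\alpha\beta/(1+\beta)})$.

This rate agrees with Theorems 5 and 7 of LS when $\beta\ge1/2$. For $\beta<1/2$ it is faster than their $n^{-4\alpha\beta/(5+2\beta)}$, in agreement with Waghmare and Panaretos (2025).

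### 4.3. Completely Observed Random Functions

It remains to identify $\delta_n$ when $n$ independent copies of $X$ are observed in full. With $E_n$ denoting the sample mean, LS use

$$
\hat\Sigma_{ij}=E_n\big\{[\kappa_i(\cdot,X^i)-E_n\kappa_i(\cdot,X^i)]\otimes[\kappa_j(\cdot,X^j)-E_n\kappa_j(\cdot,X^j)]\big\}. \tag{5}
$$

The next lemma is a standard moment calculation, included for completeness.

**Lemma 3.** Under Assumptions 1 and 2, the estimator (5) satisfies (3) for some $\delta_n\to0$. It satisfies (3) with $\delta_n=n^{-1/2}$ if

$$
E[\kappa_i(X^i,X^i)^2]<\infty,\qquad i=1,\ldots,p. \tag{6}
$$

Combining this lemma with Theorem 2 gives the conclusion of Theorem 4 of LS, on a wider range of $\epsilon_n$ and with one term fewer.

**Corollary 2.** If Assumptions 1–4 and (6) hold and $n^{-1/2}\prec\epsilon_n\prec1$, then the estimator based on (5) satisfies

$$
\|\hat\Theta-\Theta\|=O_P\big(n^{-1/2}\epsilon_n^{-1}+\epsilon_n^{\min\{1,\beta\}}\big).
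$$

Condition (6) is automatic for bounded kernels, including the Gaussian kernel in the numerical work of LS. Their Lemma 1 asserts the rate $n^{-1/2}$ under Assumption 1 alone. The next result shows that some further condition is needed, both for that lemma and for their Theorem 4.

**Proposition 1.** There is a model satisfying Assumptions 1–4, with $\beta=1$ and $\Theta=I$, in which the estimator based on (5) with $\epsilon_n=n^{-1/4}$ satisfies $n^{1/4}\|\hat\Theta-\Theta\|\xrightarrow{P}\infty$.

For these values of $\beta$ and $\epsilon_n$, the printed theorem would give $O_P(n^{-1/4})$.

## 5. Discussion

The proof of Theorem 2 consists of the reduction (4), one scalar inequality, one sum over eigenvalues, and a Neumann series. These replace Lemmas 2–8 of LS.

Compared with the later proofs cited in Section 1, two components disappear. One is the intermediate correlation operator, together with the separate analysis of its bias. The other is the comparison of $(\hat A+\epsilon I)^{-1/2}$ with $(A+\epsilon I)^{-1/2}$. That comparison could be shortened by quoting a perturbation inequality for operator square roots, such as that of van Hemmen and Ando (1980), but our proof needs no such inequality. The operator $(A+\epsilon I)^{-1/2}$ never appears in it.

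What we use in their place is the finite trace of $\Sigma_{ii}$, which Assumption 1 already provides. Although the sum over eigenfunctions produces a Hilbert–Schmidt bound, condition (3) is needed only in the operator norm. For this reason the argument applies to incompletely observed functions without any added hypothesis.

## Supplementary Materials: Proofs

The first three proofs, together with (2) and (4), make up the whole proof of the main theorem.

**Proof of Lemma 1.** Since $|\sqrt y-1|\le|y-1|$ for $y\ge0$, every $x\ge0$ satisfies

$$
\left|\sqrt{\frac{\lambda}{x+\epsilon}}-1\right|
\le\left|\frac{\lambda}{x+\epsilon}-1\right|
=\left|\frac{\lambda}{\lambda+\epsilon}\cdot\frac{\lambda-x}{x+\epsilon}-\frac{\epsilon}{\lambda+\epsilon}\right|
\le\frac{|x-\lambda|}{\epsilon}+\frac{\epsilon}{\lambda+\epsilon}. \tag{7}
$$

By the spectral theorem, there is a probability measure $\nu$ on $[0,\|\hat A\|]$ such that $\|f(\hat A)u\|=\|f\|_{L_2(\nu)}$ for every continuous $f$. (For a sample covariance operator, the masses of $\nu$ are the squared coordinates of $u$ in an eigenbasis of $\hat A$.)

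Take $L_2(\nu)$ norms in (7) and use the triangle inequality. The left side has norm $\|Wu-u\|$, because $A^{1/2}u=\sqrt\lambda\,u$. The function $x-\lambda$ has norm $\|\hat Au-\lambda u\|=\|(\hat A-A)u\|\le\|\hat A-A\|$. ∎

**Proof of Lemma 2.** Writing $\hat C-C$ as the sum of its blocks gives $\|\hat C-C\|\le s$. By the Neumann series, $\hat C=C[I+\Theta(\hat C-C)]$ is invertible and $\|\hat\Theta\|\le2\|\Theta\|$. Now use $\hat\Theta-\Theta=\hat\Theta(C-\hat C)\Theta$. ∎

**Proof of Theorem 2.** We may assume $\beta\le1$, since surplus powers of $\Sigma_{ii}$ and $\Sigma_{jj}$ can be absorbed into $D_{ij}$. Put $V_i=\Sigma_{ii}^{1/2+\beta}$ and $F_i=W_iV_i-V_i$. For $\lambda>0$ we have $\epsilon/(\lambda+\epsilon)\le\min\{1,\epsilon/\lambda\}\le(\epsilon/\lambda)^\beta$, so Lemma 1 gives

$$
\|F_iu_{ik}\|=\lambda_{ik}^{1/2+\beta}\|W_iu_{ik}-u_{ik}\|\le\lambda_{ik}^{1/2}\big(\|\Sigma_{ii}\|^\beta\eta_n+\epsilon_n^\beta\big).
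$$

Squaring and summing over $k$, we obtain

$$
\|F_i\|\le\|F_i\|_{\mathrm{HS}}\le(\operatorname{tr}\Sigma_{ii})^{1/2}\big(\|\Sigma_{ii}\|^\beta\eta_n+\epsilon_n^\beta\big)=O_P(r_n).
$$

By Assumption 4, for $i\ne j$,

$$
W_iC_{ij}W_j^*-C_{ij}=(V_i+F_i)D_{ij}(V_j+F_j)^*-V_iD_{ij}V_j.
$$

The right side has norm $O_P(r_n+r_n^2)=O_P(r_n)$, since $r_n\to0$. By (4), $\|\hat C_{ij}-C_{ij}\|=O_P(r_n)$. Lemma 2 therefore applies with probability tending to one and gives the result. ∎

**Proof of Theorem 1.** Here $\eta_n=o_P(1)$, and

$$
\|W_i\|^2=\|R_i\Sigma_{ii}R_i\|\le\|R_i\hat\Sigma_{ii}R_i\|+\eta_n\le1+\eta_n.
$$

Fix $i\ne j$ and $t>0$. Since $C_{ij}$ is compact, there is a finite sum $K=\sum_{k,l}c_{kl}\,u_{ik}\otimes u_{jl}$ with $\|C_{ij}-K\|\le t$. By Lemma 1 and the positivity of the eigenvalues, $W_iu_{ik}\xrightarrow{P}u_{ik}$ and $W_ju_{jl}\xrightarrow{P}u_{jl}$. Hence $W_iKW_j^*=\sum_{k,l}c_{kl}(W_iu_{ik})\otimes(W_ju_{jl})$ converges in probability to $K$, and

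$$
\|W_iC_{ij}W_j^*-C_{ij}\|\le(2+\eta_n)t+\|W_iKW_j^*-K\|=2t+o_P(1).
$$

As $t$ is arbitrary, (4) and Lemma 2 complete the proof. ∎

**Proof of Corollary 1.** With probability tending to one, $\|\hat\Theta-\Theta\|<\rho_n$. For large $n$, every nonzero block of $\Theta$ has norm greater than $2\rho_n$. When both statements hold, $\hat{\mathrm E}=\mathrm E$. The stated choice of $\epsilon_n$ satisfies $\delta_n\prec\epsilon_n\prec1$ and makes both terms of $r_n$ equal to $n^{-\alpha\beta/(1+\beta)}$. ∎

**Proof of Lemma 3 and Corollary 2.** Let $Y^i=\kappa_i(\cdot,X^i)-E\kappa_i(\cdot,X^i)$ and $Q=Y^i\otimes Y^j$. Then $EQ=\Sigma_{ij}$, $\|Q\|_{\mathrm{HS}}=\|Y^i\|\|Y^j\|$, and

$$
\hat\Sigma_{ij}-\Sigma_{ij}=(E_nQ-EQ)-E_nY^i\otimes E_nY^j.
$$

Since $\|\kappa_i(\cdot,X^i)\|^2=\kappa_i(X^i,X^i)$, Assumption 1 gives $E\|Y^i\|^2<\infty$. The last term is then $O_P(n^{-1})$, because $E\|E_nY^i\|^2=n^{-1}E\|Y^i\|^2$.

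The Cauchy–Schwarz inequality gives $E\|Q\|_{\mathrm{HS}}<\infty$. The law of large numbers for integrable random elements of a separable Hilbert space now yields $\|E_nQ-EQ\|_{\mathrm{HS}}=o_P(1)$. Any $o_P(1)$ sequence is $O_P(\delta_n)$ for some $\delta_n\to0$, which proves the first assertion.

Under (6), $E\|Y^i\|^4<\infty$ for each $i$. By independence,

$$
E\|E_nQ-EQ\|_{\mathrm{HS}}^2\le n^{-1}E\big(\|Y^i\|^2\|Y^j\|^2\big)=O(n^{-1}).
$$

This proves the second assertion, and Corollary 2 follows from Theorem 2. ∎

**Proof of Proposition 1.** Take $p=2$. Let $\mathcal H_i$ be the constant functions on $[0,1]$, identified with $\mathbb R$, and let $\kappa_i(x,y)=xy$. Every block is then a number, and (5) is the ordinary sample covariance.

Let $Z$ have the symmetric stable law with characteristic function $\exp(-|t|^{5/4})$. This law has a density, and $m=E|Z|$ is finite and positive. Let $\tau$ be independent of $Z$ and uniform on $\{-1,1\}$, and set

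$$
X^1=\tau|Z|^{1/2},\qquad X^2=\tau\,\mathrm{sgn}(Z)|Z|^{1/2}.
$$

Both variables have mean zero and variance $m$, and $X^1X^2=Z$ has mean zero. Thus $C=\Theta=I$, and Assumptions 1–4 hold with $\beta=1$ and $D_{12}=D_{21}=0$.

The characteristic function shows that $E_nZ$ has the law of $n^{-1/5}Z$. Moreover, $\hat\Sigma_{12}=E_nZ+O_P(n^{-1})$ and $\hat\Sigma_{ii}+\epsilon_n\xrightarrow{P}m$. Hence $n^{1/4}|\hat C_{12}|\xrightarrow{P}\infty$. Finally, $|\hat C_{12}|<1$ by the Cauchy–Schwarz inequality, and inverting the $2\times2$ matrix $\hat C$ gives

$$
\|\hat\Theta-\Theta\|\ge|\hat\Theta_{12}|=\frac{|\hat C_{12}|}{1-\hat C_{12}^2}\ge|\hat C_{12}|.
$$

The assertion follows. ∎
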